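\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}

\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\bigskip}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\agree}{\mathrm{agree}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{NP-hardness of hypercube 2-segmentation\\ with almost linearly many centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Feige proved that {\em hypercube 2-segmentation}, the problem of finding the two centers that agree best with $k$ given binary vectors, is NP-hard. We show that for every $\epsilon>0$ it is NP-hard to do as well as the best two centers even when $k^{1-\epsilon}$ centers may be used. The exponent is optimal. Our reduction starts from the recent constant-factor hardness of uniform sparsest cut.
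\end{abstract}

\section{Introduction}

This paper concerns the following clustering problem.

{\bf Hypercube $r$-segmentation.} The input consists of vectors $x_1,\ldots,x_k\in\{0,1\}^d$. The goal is to find centers $c_1,\ldots,c_r\in\{0,1\}^d$ with the largest {\em score}
$$\sum_{i=1}^k \max_{1\le t\le r}\agree(c_t,x_i),$$
where $\agree(c,x)$ is the number of coordinates in which $c$ and $x$ are equal. We denote the largest score by $\opt_r$, and refer to the case $r=2$ as H2S.
\medskip

The coordinatewise majority vector is an optimal single center, so $\opt_1$ is easy to compute. The benefit of segmenting the vectors is
$$\gain_r=\opt_r-\opt_1 .$$

Feige~\cite{Fei14} proved that H2S is NP-hard. We strengthen his theorem as follows. NP-hardness refers throughout to deterministic polynomial time many-one reductions.

\begin{thm}
\label{thm:main}
For every $\epsilon>0$ it is NP-hard to distinguish, given $k$ vectors in $\{0,1\}^k$, between the following cases.
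\begin{itemize}
\item Yes: $\gain_2\ge k^{2-\epsilon}$.
\item No: $\gain_r\le r\,k^{1+\epsilon}$ for every $r\ge1$.
\end{itemize}
\end{thm}

\begin{corollary}
\label{cor:main}
Let $\epsilon>0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm does either of the following on all inputs with sufficiently large $k$.
\begin{enumerate}
\item Output at most $k^{1-\epsilon}$ centers whose score is at least $\opt_2$.
\item Output $r$ centers, for some $r\ge1$ of its choice, whose score is at least $\opt_1+k^{\epsilon}\cdot\frac{r}{k}\cdot\gain_2$.
\end{enumerate}
\end{corollary}

To derive the corollary, note that an algorithm of the first kind is also of the second kind. Run it on the instances of Theorem~\ref{thm:main} with parameter $\epsilon/3$. Its score exceeds $\opt_1$ by at least $rk^{1+2\epsilon/3}$ in the yes case, and by at most $rk^{1+\epsilon/3}$ in the no case.

Both items are tight up to the factor $k^{\epsilon}$. For the first, $k$ centers achieve a perfect score. For the second, take the majority vector together with the $r-1$ input vectors farthest from it, where $2\le r\le k$. This adds at least $\frac{r-1}{k}(kd-\opt_1)\ge\frac{r-1}{k}\gain_2$ to $\opt_1$. So this naive rule recovers essentially the largest fraction of $\gain_2$ that can be guaranteed, for every number of centers. In particular, $\gain_2$ can be approximated within a factor of $k$, and is NP-hard to approximate within $k^{1-\epsilon}$.

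The proof uses two outside results, both stated in Section~\ref{sec:proof}: an extractor of Zuckerman~\cite{Zuc07}, and the hardness of uniform sparsest cut~\cite{OAI26,Bon26}. The latter is at present available in preprint form. The first remark at the end of the paper replaces it by Khot's PCP~\cite{Kho06}, which gives the same two items under the assumption that NP has no randomized subexponential time algorithms.

\subsection{Related work}

Kleinberg, Papadimitriou and Raghavan~\cite{KPR04} introduced segmentation problems and asserted that H2S is hard. Feige~\cite{Fei14} supplied a proof, by a reduction from max cut in which Hadamard codewords take the place of zero entries. That reduction compares two centers with two centers. Roth and Viswanathan~\cite{RV08} used Hadamard matrices in a similar way for the Gale--Berlekamp game. The last step of our reduction is a biased version of this device.

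Alon and Sudakov~\cite{AS99} gave a PTAS for the score. Hence the bound $k^{2-\epsilon}$ in Theorem~\ref{thm:main} cannot be raised to $\Omega(k^2)$. Ostrovsky and Rabani~\cite{OR02}, Ban et al.~\cite{BBB19} and Fomin et al.~\cite{FGL18} gave approximation schemes for the complementary objective, the total Hamming distance to the centers.

Tan~\cite{Tan08} showed that the largest sum of a submatrix of an $n\times n$ matrix with entries $\pm1$ cannot be approximated within $n^{1/5-\epsilon}$ unless $\mathrm{RP}=\mathrm{NP}$. Dan et al.~\cite{DHJ15} proved that the exact problem is NP-hard under deterministic reductions. By padding and Proposition~\ref{pro:submatrix} below, Tan's theorem rules out matching $\opt_2$ with $k^{1/5-\epsilon}$ centers unless $\mathrm{RP}=\mathrm{NP}$. This is the closest precursor of Corollary~\ref{cor:main} that we know of. Our proof also raises Tan's factor to $n^{1-\epsilon}$, under deterministic reductions.

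Khot~\cite{Kho06} proved hardness of balanced biclique within $n^{c}$, for some $c>0$, assuming that NP has no randomized subexponential time algorithms. Bhangale et al.~\cite{BGH16} and Manurangsi~\cite{Man17} reached $n^{1-\epsilon}$ under a strengthened unique games conjecture and under the small set expansion hypothesis, respectively. Our reduction passes through a biclique gap as well (Proposition~\ref{pro:gap}). Such a gap is not by itself what we need, since a matrix with no large all-ones submatrix may still have a submatrix with a large sum. We therefore maintain throughout that the non-edges can be covered by few rectangles.

\section{Proof of NP-hardness}
\label{sec:proof}

The proof has three stages. We turn a cut gap into a constant gap for a problem about disjoint sets (Proposition~\ref{pro:base}). We amplify this gap while keeping the ground set small (Propositions~\ref{pro:product}--\ref{pro:gap}). Finally, we superimpose the resulting instance on a slightly biased pseudorandom matrix. Two elementary facts needed for the last stage come first.

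From here on, vectors have entries in $\{1,-1\}$ and are the rows of a matrix $X$. For a set $S$ of rows and a set $T$ of columns, $X(S,T)$ is the sum of the entries in $S\times T$. Let $\sigma(X)=\max_{S,T}X(S,T)$, where empty sets are allowed.

\begin{proposition}
\label{pro:submatrix}
If no column of $X$ has a positive sum, then $\gain_2\ge\sigma(X)$, and $\gain_r\le r\,\sigma(X)$ for every $r$.
\end{proposition}

\begin{proof}
The vector $c_0=(-1,\ldots,-1)$ is an optimal single center. If $c$ equals $1$ exactly on the coordinates in $T$, then $\agree(c,x_i)-\agree(c_0,x_i)=X(\{i\},T)$. So if the rows are partitioned into $S_1,\ldots,S_r$, and $S_t$ is assigned to the center that equals $1$ exactly on $T_t$, the total agreement is $\opt_1+\sum_t X(S_t,T_t)$. This gives the upper bound. For the lower bound, let $(S_1,T_1)$ attain $\sigma(X)$ and let $T_2$ be empty.
\end{proof}

The next proposition is a variant of Lindsey's lemma on Hadamard matrices.

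\begin{proposition}
\label{pro:hadamard}
Given an integer $K\ge1$ and an odd prime $Q$, one can construct in time polynomial in $KQ$ a $K\times K$ matrix $U$ with entries $\pm1$ such that for all $S$ and $T$,
$$\left|U(S,T)-\frac{|S||T|}{Q}\right|\le Q\sqrt{K|S||T|}.$$
\end{proposition}

\begin{proof}
Let $e\ge0$ be the least integer with $Q^e\ge K$, and let $M=Q^{e+1}\le Q^2K$. Let $\phi:\mathbb{F}_Q\to\{1,-1\}$ take the value $1$ exactly $(Q+1)/2$ times, so that its mean is $1/Q$. Consider the matrix with rows $a\in\mathbb{F}_Q^e$, columns $(b,b_0)\in\mathbb{F}_Q^e\times\mathbb{F}_Q$, and entries $\phi(\langle a,b\rangle+b_0)$. In a random column, the arguments of $\phi$ in two distinct rows are uniform and independent. Hence after $1/Q$ is subtracted from every entry, the rows are orthogonal and have Euclidean length at most $\sqrt M$. The sum of $|S|$ of them has length at most $\sqrt{M|S|}$. By Cauchy--Schwarz, any $|T|$ coordinates of this sum add up to at most $\sqrt{M|S||T|}$ in absolute value. Take $U$ to be any $K\times K$ submatrix of the original $\pm1$ matrix.
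\end{proof}

Here are the two outside results. The first comes from the reduction in~\cite{OAI26}, which shows that uniform sparsest cut is NP-hard to approximate within every constant factor. The version with bounded total weight is Lemma~3 of Bonnet~\cite{Bon26}, which we use for one sufficiently large value of his parameter $h$. We write $\cut(Z)$ for the weight of the edges with exactly one endpoint in $Z$.

\begin{thm}[\cite{OAI26,Bon26}]
\label{thm:cut}
There are constants $0<\eta\le1/2$, $h>32/\eta$ and $W$ for which it is NP-hard to distinguish between the following cases. The input is an $n$-vertex graph with nonnegative rational edge weights that sum to at most $W$.
\begin{itemize}
\item Yes: some cut of weight at most $1$ has at least $\eta n$ vertices on each side.
\item No: $\cut(Z)\ge h\,|Z|(n-|Z|)/n^2$ for every set $Z$ of vertices.
\end{itemize}
\end{thm}

\begin{thm}[\cite{Zuc07}]
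\label{thm:ext}
For every $0<\delta<1$ there is a constant $C$ such that for all sufficiently large $p$ there is a function $\Ext:\{0,1\}^p\times\{1,\ldots,D\}\to\{0,1\}^q$, computable in time polynomial in $p$, with $D\le Cp$, $q\ge\delta p/2$, and the following property. If $y$ is uniform in a subset of $\{0,1\}^p$ of size at least $2^{\delta p}$, and $i$ is uniform and independent of $y$, then $\Ext(y,i)$ is within statistical distance $1/8$ of uniform.
\end{thm}

Our intermediate problem is defined as follows. A {\em system} consists of a ground set $\Omega$ and two nonempty lists $\cA$ and $\cB$ of subsets of $\Omega$. A set may occur several times in a list, and its occurrences count as different members. The {\em density} of a sublist is the fraction of the members that it contains. Sublists $S\subseteq\cA$ and $T\subseteq\cB$ are {\em separated} if every member of $S$ is disjoint from every member of $T$. The system is {\em $(\alpha,\beta)$-separable} if it has separated sublists $S$ and $T$ of densities at least $\alpha$ and $\beta$, respectively.

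The first stage uses the standard devices of adding loops and isolated vertices. A related passage from a weighted cut gap to densest subgraph appears in~\cite{DkS26}.

\begin{proposition}
\label{pro:base}
There are constants $0<\alpha'<\alpha\le1$ and $0<\beta'<\beta\le1$ for which it is NP-hard to distinguish systems that are $(\alpha,\beta)$-separable from systems that are not $(\alpha',\beta')$-separable.
\end{proposition}

\begin{proof}
Take a graph as in Theorem~\ref{thm:cut}. We may assume that it is simple and that $\eta$ is rational. Round every weight $w(u,v)$ up to a multiple of $n^{-2}$. This adds less than $1$ in total, and we increase $W$ accordingly. The cut in the yes case now has weight at most $2$, and the bound in the no case still holds.

Fix an integer $P$ such that $\eta P\ge8W+12$ and $L=(1-\eta/2)P$ is an integer. Form a list $E$ of ordered pairs of vertices, consisting of:
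\begin{enumerate}
\item $n^2w(u,v)$ copies of each of $(u,v)$ and $(v,u)$, for every edge $uv$;
\item $Pn$ copies of $(v,v)$, for every vertex $v$;
\item one pair $(v,v)$ for each of a number of new isolated vertices $v$, chosen so that $|E|=2Ln^2$.
\end{enumerate}
The last step is possible because $2L\ge P+2W$. For each pair $(u,v)$ in $E$, put $\{u\}$ in $\cA$ and $\{u,v\}$ in $\cB$.

Let $\vol(Z)$ be $n^{-2}$ times the number of pairs whose first entry is in $Z$. The number of pairs with both entries in $Z$ is $n^2(\vol(Z)-\cut(Z))$. A fraction $x$ of the original vertices has volume at most $xP+2W$. The new vertices have total volume at most $2L-P=(1-\eta)P$.

In the yes case, each side of the cut has volume at most $(1-\eta)P+2W\le L$. Distribute the new vertices so that both sides have volume exactly $L$, and let $Z$ be one side. The members of $\cA$ outside $Z$ are separated from the members of $\cB$ inside $Z$. So the system is $(\frac12,\frac{L-2}{2L})$-separable.

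In the no case, suppose that $S$ and $T$ are separated and have densities at least $\frac{L-1}{2L}$ and $\frac{L-3}{2L}$. Let $Z$ be the union of the members of $T$. Then $\vol(Z)\le L+1$ and $\vol(Z)-\cut(Z)\ge L-3$. Thus $\cut(Z)\le4$, and both $Z$ and its complement have volume at least $L-3$. Each of them therefore contains a fraction at least
$$\frac{L-3-(1-\eta)P-2W}{P}=\frac{\eta}{2}-\frac{2W+3}{P}\ge\frac{\eta}{4}$$
of the original vertices. This gives $\cut(Z)\ge h\eta/8>4$, a contradiction.
\end{proof}

The main step is the next proposition. It widens an arbitrarily small constant gap on one list, and nearly preserves the ratio between the logarithms of the two densities on the other list. The counting argument in its proof is in the spirit of Kleitman and Winston~\cite{KW82}.

\begin{proposition}
\label{pro:product}
For all $0<\alpha'<\alpha\le1$ and $0<\tau<1$ there are positive integers $\ell,t,s$ with the following property. For every fixed integer $m>s$, a system $(\Omega,\cA,\cB)$ can be transformed in polynomial time into a system $(\Omega^\ell,\cA^*,\cB^*)$, with $|\cA^*|=|\cA|^{\ell t}$ and $|\cB^*|=|\cB|^m$, such that for every $0<\beta\le1$:
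\begin{enumerate}
\item If the old system is $(\alpha,\beta)$-separable, the new one is $(1-\tau,\beta^m)$-separable.
\item If the old system is not $(\alpha',\beta)$-separable, the new one is not $(\frac12,m^s\beta^{m-s})$-separable.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\theta=1-\alpha$ and $\theta'=1-\alpha'$, and fix $\rho$ with $\theta<\rho<\theta'$. Choose $\ell$ so that $2(\theta/\rho)^\ell\le\tau$, and set
$$t=\lceil\rho^{-\ell}\rceil,\qquad \Delta=(1-\rho/\theta')\rho^\ell,\qquad s=\lceil\ell/\Delta\rceil .$$
A {\em cell} is a tuple $(A_1,\ldots,A_\ell)\in\cA^\ell$. It represents the set $A_1\times\cdots\times A_\ell\subseteq\Omega^\ell$. The list $\cA^*$ has one member for each $t$-tuple of cells, namely their union. The list $\cB^*$ has one member for each $(B_1,\ldots,B_m)\in\cB^m$, namely the Cartesian power $(B_1\cup\cdots\cup B_m)^\ell$. A cell meets this member if and only if each of its $\ell$ components meets $B_1\cup\cdots\cup B_m$.

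For item~1, let $S$ and $T$ be separated, with densities at least $\alpha$ and $\beta$. A cell that has a component in $S$ is disjoint from all members of $\cB^*$ indexed by $T^m$. Among $t$ random cells, the probability that some cell has no component in $S$ is at most $t\theta^\ell\le\tau$.

For item~2, let $S^*$ and $T^*$ be separated, where $S^*$ has density at least $1/2$. Let $F$ be the set of cells that meet some member of $T^*$, and let $\mu$ be its density in $\cA^\ell$. No member of $S^*$ uses a cell of $F$. Hence $(1-\mu)^t\ge1/2$, and $\mu\le(\ln2)/t<\rho^\ell$.

Call a sublist $Y\subseteq\cA$ {\em admissible} if every cell with all its components in $Y$ lies in $F$. Sublists of an admissible sublist are admissible. Draw $B_1,\ldots,B_m$ from $\cB$ uniformly and independently. Let $Y_i$ consist of the members of $\cA$ that meet $B_1\cup\cdots\cup B_i$, with $Y_0$ empty. If $(B_1,\ldots,B_m)$ indexes a member of $T^*$, then $Y_m$ is admissible. So it suffices to prove that
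\begin{equation}
\label{eq:admissible}
\Pr[Y_m\mbox{ is admissible}]<m^s\beta^{m-s}.
\end{equation}

For $0\le j\le\ell$, let $f_j(Y)$ be the probability that $Y\cup\{A_1,\ldots,A_j\}$ is admissible, where $A_1,\ldots,A_j$ are independent uniform members of $\cA$. Enlarging $Y$ cannot increase $f_j(Y)$. Also, $f_{j+1}(Y)$ is the average of $f_j(Y\cup\{A\})$ over $A\in\cA$.

Suppose that $Y$ is admissible. Then $f_0(Y)=1$ and $f_\ell(Y)\le\mu<\rho^\ell$. Let $j<\ell$ be the least index with $f_{j+1}(Y)<\rho^{j+1}$. It satisfies $f_j(Y)\ge\rho^j$ and $f_{j+1}(Y)<\rho f_j(Y)$. Say that $A\in\cA$ is {\em costly} for $Y$ if
$$f_j(Y\cup\{A\})<\frac{\rho}{\theta'}\,f_j(Y).$$
Adding a costly member to $Y$ lowers $f_j$ by at least $\Delta$. By Markov's inequality, the costly members have density at least $1-\theta'=\alpha'$. The old system is not $(\alpha',\beta)$-separable, so less than a $\beta$ fraction of the members of $\cB$ are disjoint from all the costly members.

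Call step $i$ {\em idle} if $Y_{i-1}$ is admissible and $B_i$ is disjoint from all members that are costly for $Y_{i-1}$. We have shown that, conditioned on any choice of $B_1,\ldots,B_{i-1}$, step $i$ is idle with probability less than $\beta$. If $Y_m$ is admissible then so is every $Y_i$, and each step that is not idle lowers $f_0+\cdots+f_{\ell-1}$ by at least $\Delta$. This sum lies in $[0,\ell]$ and never increases, so at least $m-s$ steps are idle. A union bound over the $\binom{m}{s}\le m^s$ sets of $m-s$ steps proves~(\ref{eq:admissible}).
\end{proof}

A gap of $1-\tau$ versus $1/2$ can be made nearly extremal without changing the other list or the ground set. We do so by a derandomized product, following Zuckerman's treatment of max clique~\cite{Zuc07}. To preserve the yes case, we add shifts and allow a few factors to be omitted.

\begin{proposition}
\label{pro:extract}
For every $0<\delta<1/3$ there is $0<\tau<1$ with the following property. Let a system be given, together with a sufficiently large power of two $N$ that satisfies $N^{\delta/2}\ge8|\cA|$. In time polynomial in $N$ and the size of the system, one can replace $\cA$ by a list of between $N$ and $N^{1+2\delta}$ subsets of the same ground set, such that for every $0<\beta\le1$:
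\begin{enumerate}
\item If the old system is $(1-\tau,\beta)$-separable, the new one is $(N^{-2\delta},\beta)$-separable.
\item If the old system is not $(\frac12,\beta)$-separable, the new one is not $(N^{3\delta-1},\beta)$-separable.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $N=2^p$, and take $C$, $D$, $q$ and $\Ext$ from Theorem~\ref{thm:ext}. Choose a rational $0<\tau\le1/4$ whose binary entropy is at most $\delta/C$. Then at most $N^\delta$ sets $I\subseteq\{1,\ldots,D\}$ have $|I|\le\tau D$.

Index the members of $\cA$ by the residues modulo $|\cA|$, and read the values of $\Ext$ as integers. The new list has one member for every triple $(y,z,I)$, where $y\in\{0,1\}^p$, $z$ is a residue, and $|I|\le\tau D$. This member is
$$\bigcup_{i\notin I}A_{z+\Ext(y,i)} .$$
There are at most $N^{2\delta}$ pairs $(z,I)$, so the list has the required length.

For item~1, let $S$ have density at least $1-\tau$ and be separated from $T$. Fix $y$. On average over $z$, at most $\tau D$ indices $i$ have $A_{z+\Ext(y,i)}\notin S$. Choose a $z$ with at most this many, and let $I$ be the set of these indices. Doing so for every $y$ gives $N$ members of the new list that are separated from $T$.

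For item~2, let a sublist of the new list have density at least $N^{3\delta-1}$ and be separated from $T$. It has at least $N^{3\delta}$ members, so some pair $(z,I)$ occurs in it with at least $N^\delta$ values of $y$. Let $S$ consist of the members $A_{z+\Ext(y,i)}$ for these $y$ and all $i\notin I$. Then $S$ is separated from $T$. Choose $y$ uniformly among these values, and $i$ uniformly in $\{1,\ldots,D\}$. The member $A_{z+\Ext(y,i)}$ lies in $S$ with probability at least $1-\tau\ge3/4$. Its distribution is within $1/8+|\cA|/2^q\le1/4$ of uniform on $\cA$. Hence $S$ has density at least $1/2$, and so $T$ has density less than $\beta$.
\end{proof}

Applying the last two propositions to each list in turn completes the second stage.

\begin{proposition}
\label{pro:gap}
Let $0<\delta\le1/20$ be rational. The input is an integer $N$ and a system in which $|\Omega|\le N^\delta$ and both lists have length between $N$ and $N^{1+2\delta}$. It is NP-hard to distinguish between the following cases, even if $N$ is required to exceed any given constant.
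\begin{itemize}
\item Yes: there are separated sublists with $|S|,|T|\ge N^{1-2\delta}$.
\item No: there are no separated sublists with $|S|,|T|\ge N^{6\delta}$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $\tau$ from Proposition~\ref{pro:extract}, and start with a system from Proposition~\ref{pro:base}. We describe each gap by two pairs of densities: yes instances are separable with the first pair, and no instances are not separable with the second.
\begin{enumerate}
\item Apply Proposition~\ref{pro:product}, with $m$ so large that $\beta_1'=m^s(\beta')^{m-s}$ is smaller than $\beta_1=\beta^m$. The gap becomes $(1-\tau,\beta_1)$ versus $(\frac12,\beta_1')$.

\item Apply Proposition~\ref{pro:extract} to the first list, with a power of two $N_0$ to be chosen below. The gap becomes $(N_0^{-2\delta},\beta_1)$ versus $(N_0^{3\delta-1},\beta_1')$.

\item Apply Proposition~\ref{pro:product} with the roles of the lists exchanged, and with the constants $\beta_1'<\beta_1$ in place of $\alpha'<\alpha$. For the new value of $s$, fix a new $m\ge2s/\delta$, and let $N=N_0^m$. The first list now has length between $N$ and $N^{1+2\delta}$. Provided that $N_0\ge m$,
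$$m^sN_0^{(3\delta-1)(m-s)}\le N_0^{2s}N^{3\delta-1}\le N^{4\delta-1}.$$
So the gap becomes $(N^{-2\delta},1-\tau)$ versus $(N^{4\delta-1},\frac12)$.

\item Apply Proposition~\ref{pro:extract} to the second list, with parameter $N$. The gap becomes $(N^{-2\delta},N^{-2\delta})$ versus $(N^{4\delta-1},N^{3\delta-1})$.
\end{enumerate}
Both lists now have length between $N$ and $N^{1+2\delta}$, so the last gap implies the one claimed.

It remains to choose $N_0$. The constants $\ell,t,s,m$ in steps~1 and~3 do not depend on $N_0$. Neither do the length of the first list before step~2, the length of the second list before step~4, and the size of the final ground set. These three quantities are polynomial in the size of the starting system. Hence a polynomially large $N_0$ meets the requirements of steps~2--4 and ensures that $|\Omega|\le N^\delta$.
\end{proof}

With these propositions in hand we can establish Theorem~\ref{thm:main}.
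\medskip

\begin{proof}
We reduce from the problem of Proposition~\ref{pro:gap}, with a rational $0<\delta\le\min(\epsilon/11,1/20)$ and with $N$ sufficiently large. Let $R=|\Omega|$, and let $K$ be the length of the longer list. Choose a prime $Q$ with $8R^2\le Q\le16R^2$. Thus
$$N\le K\le N^{1+2\delta}\qquad\mbox{and}\qquad Q\le16N^{2\delta}.$$
Let $U$ be the matrix of Proposition~\ref{pro:hadamard}. Assign distinct rows of $U$ to the members of $\cA$, and distinct columns to the members of $\cB$.

The H2S instance is a $k\times k$ matrix $X$ with $k=2K$. It has a row for each $A\in\cA$ and a column for each $B\in\cB$. The remaining rows and columns are padding. The entries are as follows.
\begin{enumerate}
\item If $A$ and $B$ are disjoint, then $X_{A,B}=U_{A,B}$.
\item If $A$ and $B$ intersect, then $X_{A,B}=-1$.
\item Every entry of a padding row or a padding column is $-1$.
\end{enumerate}
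At least half of the rows are padding, so no column has a positive sum. By Proposition~\ref{pro:submatrix} it is enough to estimate $\sigma(X)$. For sublists $S$ and $T$, write $z=\sqrt{|S||T|}$.

{\bf Yes} instances.
Let $S$ and $T$ be separated, with $|S|,|T|\ge N^{1-2\delta}$. The matrices $X$ and $U$ coincide on $S\times T$. Since $\delta\le1/20$ and $N$ is large, $Q^2\sqrt K\le256N^{1/2+5\delta}\le z/2$. Proposition~\ref{pro:hadamard} gives
$$\sigma(X)\ge U(S,T)\ge\frac{z^2}{Q}-Q\sqrt K\,z\ge\frac{z^2}{2Q}\ge\frac{N^{2-6\delta}}{32}.$$

{\bf No} instances.
Let $S$ and $T$ attain $\sigma(X)$. Removing padding cannot lower the sum, so we may assume that $S\subseteq\cA$ and $T\subseteq\cB$. If one of them has fewer than $2N^{6\delta}$ members, then $X(S,T)\le2N^{6\delta}K\le2N^{1+8\delta}$.

Suppose then that both have at least $2N^{6\delta}$ members. For $\omega\in\Omega$, let $S_\omega$ and $T_\omega$ consist of the members of $S$ and of $T$ that contain $\omega$. We claim that some $\omega$ satisfies both
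$$|S_\omega|\ge\frac{|S|}{2R}\qquad\mbox{and}\qquad|T_\omega|\ge\frac{|T|}{2R}.$$
Otherwise, for each $\omega$ delete one of $S_\omega$ and $T_\omega$ that violates its inequality. At least half of $S$ and half of $T$ survive. The survivors are separated, which is impossible in the no case.

Fix such an $\omega$. We have $X\le U$ entrywise on $S\times T$, and $X=-1$ throughout $S_\omega\times T_\omega$. Using Proposition~\ref{pro:hadamard} twice, and then $Q\ge8R^2$, we obtain
\begin{align*}
X(S,T)&\le U(S,T)-U(S_\omega,T_\omega)-|S_\omega||T_\omega|\\
&\le\frac{z^2}{Q}+2Q\sqrt K\,z-\frac{z^2}{4R^2}\\
&\le2Q\sqrt K\,z-\frac{z^2}{Q}.
\end{align*}
The maximum of the last expression over all $z$ is $Q^3K\le4096N^{1+8\delta}$.

{\bf Summary.}
Recall that $N\le k\le2N^{1+2\delta}$ and that $N$ is large. In the yes case $\gain_2\ge\sigma(X)\ge N^{2-6\delta}/32\ge k^{2-11\delta}$. In the no case $\gain_r\le r\,\sigma(X)\le4096\,rN^{1+8\delta}\le rk^{1+9\delta}$ for every $r$. As $11\delta\le\epsilon$, the theorem follows.
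\end{proof}

{\bf Remark:} Theorem~\ref{thm:cut} is used only to obtain the constant gap of Proposition~\ref{pro:base}, and Khot's quasi-random PCP~\cite{Kho06} is another source of such a gap. For every $\gamma>0$ it provides constants $q$ and $0<b'<b\le1$, and a randomized reduction that runs in time $2^{O(n^\gamma)}$ and maps SAT instances of size $n$ to hypergraphs with edges of size at most $q$. In the yes case some half of the vertices contains at least a $b$ fraction of the edges. In the no case every half contains at most a $b'$ fraction.

Let $\cA$ list the vertices as singletons, let $\cB$ list the edges, and let $c=(b-b')/(4q)$. In the yes case the system is $(\frac12,b)$-separable. In the no case, a set of at most a $\frac12+c$ fraction of the vertices contains at most a $b'+2qc$ fraction of the edges, because shrinking it at random to one half loses each edge with probability at most $2qc$. So the system is not $(\frac12-c,\,b'+3qc)$-separable, and $b'+3qc<b$. The rest of our reduction takes time polynomial in the size of the hypergraph. Therefore, independently of~\cite{OAI26,Bon26}, an algorithm of either kind in Corollary~\ref{cor:main} would imply that $\mathrm{NP}\subseteq\bigcap_{\gamma>0}\mathrm{BPTIME}(2^{n^\gamma})$.
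\medskip

{\bf Remark:} The number $k^{1-\epsilon}$ in Corollary~\ref{cor:main} cannot be replaced by any constant fraction of $k$. For fixed $0<\gamma<1$, the deterministic PTAS of~\cite{FGL18} finds two centers whose total Hamming distance from the vectors is at most $1+\gamma$ times the minimum. Adding the $\lceil\gamma k\rceil$ worst served vectors as further centers multiplies this distance by at most $1-\gamma$. Thus $\lceil\gamma k\rceil+2$ centers with score at least $\opt_2$ can be found in polynomial time.

\end{document}
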